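# Utilization Rate Reduction for an Action-Dependent Server: The Exponential Cost of Queue-Blind Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Martins and La showed that a non-preemptive server with $n$ activity levels can be run arbitrarily close to its least utilization rate by stationary policies that see only the server state and whether the queue is empty. We call these policies *queue-blind* and determine their worst-case cost in mean queue length, or *backlog*. For every $K>1$, we construct servers with a unimodal service rate function on which every stabilizing queue-blind policy within a factor $K$ of the least utilization rate has backlog $e^{\Omega(n)}$. The transition parameters of these servers stay away from $0$ and $1$, and their load stays away from zero and capacity. For all such systems and any fixed utilization gap, queue-blind policies attain backlog $e^{O(n)}$, or $O(n^2)$ if the service rate function is non-increasing. Policies that read the queue length attain $O(n)$. Under the same assumptions, we sharpen the distributional convergence theorem of Lin, Martins and La from a square-root rate to a linear rate that is uniform over queue-blind policies. Its constant is exponential in $n$, which cannot be avoided.

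## I. Introduction

In the queueing model of [1], [2], the probability that a server completes a task depends on an activity level in $\{1,\dots,n\}$. Work can raise the level, rest can lower it, and tasks cannot be interrupted. Lin, Martins and La [1] compute the infimum of the *utilization rate*, the fraction of time spent working, over all stabilizing policies.

Their design method removes the queue, solves a linear program (LP) for the server alone, and applies the resulting policy whenever a task is waiting. They prove that such queue-blind policies approach the infimum, so that restricting attention to them loses nothing in utilization. Their analysis does not bound the backlog. This article shows that the restriction can raise the backlog from linear to exponential in $n$, however the queue-blind policy is chosen.

### A. Problem Statements and Comparison to [1]

**Problem 1.** For a fixed utilization gap, determine how the least backlog grows with $n$, with and without access to the queue length.

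The design in [1] rests on a convergence result, [1, Theorem 3]. Suppose that a policy serves at rate $\nu$ when tasks are always waiting, and that the arrival rate is $\lambda<\nu$. Then the server distributions with and without the queue differ by $O(\sqrt{\nu-\lambda})$. The constant obtained there diverges as a lower bound $\epsilon$ on the probability of starting work at level 1 tends to zero.

**Problem 2.** Determine the best rate in this result, and how its constant must depend on $\epsilon$ and $n$.

### B. Overview of Main Results and Technical Approach

The table gives our answer to Problem 1. It refers to a fixed small utilization gap and to systems that are regular (Definition 1) uniformly in $n$.

| Stationary policies | Service rate function | Worst-case least backlog |
|---|---|---|
| all | arbitrary | $\Theta(n)$ |
| queue-blind | arbitrary, or unimodal | $e^{\Theta(n)}$ |
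| queue-blind | non-increasing | $O(n^2)$ |

Our main result is the exponential lower bound, Theorem 1. Its server has a trap at low levels, and escaping the trap takes a long queue. A queue-blind scheduler cannot react to fluctuations in the arrivals, so its queue empties often unless the backlog is huge. Each time the queue empties, the server has a fixed chance of being trapped for an exponentially long time.

That server is built for the purpose. However, Theorem 3 shows that nearly optimal policies from vertices of the LP also have exponential backlog under the dynamics of [1, Example 1], for continuous performance curves with a warm-up phase and an explicit range of loads.

Theorem 4 solves Problem 2: the rate is linear, $\epsilon$ is not needed, and the worst-case constant is $e^{\Theta(n)}$.

### C. Related Literature

The closest works are [1], the stabilizability analysis in [2], and the dynamical queue of Savla and Frazzoli [3]. The area is surveyed in [4]. We know of no earlier result on how backlog depends on $n$ in this model, and of no earlier improvement of [1, Theorem 3].

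Tradeoffs between cost and delay have been studied for fading channels [5] and for queues with controlled rates [6], [7]. Those works fix the system and let the cost gap vanish. Here the gap is fixed, and the backlog is caused by the controlled state of the server.

We borrow exponential drift estimates from Hajek [8], service in batches from Yadin and Naor [9], and occupation measure arguments from [10]. Comparing stationary distributions through a potential goes back to Schweitzer [11]. Starting the queue at a maximizer of the potential, as we do in §V, is an idea from [1, Lemma 3].

### D. Paper Structure

We describe the model in §II and state the main results in §III. The trap is analyzed in §IV, distributional convergence is treated in §V, and §VI concludes. The appendices prove Theorems 2 and 3.

## II. Technical Framework and Key Definitions

### A. Stochastic Discrete-Time Framework

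The server state $Y_k$ consists of a level $S_k\in\{1,\dots,n\}$ and a flag that is either $\mathcal A$ (available) or $\mathcal B$ (busy). The number of unfinished tasks is $Q_k$. The server must work when busy and must rest when $Q_k=0$. Otherwise the scheduler chooses.

In a slot at level $s$, the following events occur independently.

- A task arrives with probability $\lambda$.
- If the server works, its level rises by one with probability $u_s$. It completes the task with probability $\mu(s)$ and becomes available. Otherwise it is busy in the next slot.
- If the server rests, its level falls by one with probability $d_s$.

Here $u_n=d_1=0$, and all other parameters lie in $(0,1)$. In [1], $n$, $u_s$ and $d_s$ are written $n_s$, $\rho_{s,s+1}$ and $\rho_{s,s-1}$.

A *policy* $\theta$ gives the probability of working as a function of $(Y_k,Q_k)$. It is *stabilizing* if the resulting chain has finitely many transient states and all its recurrent classes are positive recurrent. The stationary probability mass function (PMF) is then unique [2, Lemma 1]. Unless an initial state is specified, $P$ and $E$ refer to the stationary chain. The utilization rate and backlog are
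$$\mathscr U(\theta):=P(\text{work}),\qquad \mathscr Q(\theta):=E[Q_k]\le\infty .$$
We write $\mathscr U^*$ for the infimum of $\mathscr U$ over stabilizing policies.

Let $x_s:=P(S=s,\text{work})$ and $\iota:=P(S=1,\text{rest})$. Put $a_s:=1+u_s/d_{s+1}$ for $s<n$, and $a_n:=1$. Balancing level crossings, tasks and time gives
$$u_sx_s=d_{s+1}P(S=s+1,\text{rest}),\qquad \sum_s\mu(s)x_s=\lambda,\qquad \sum_s a_sx_s+\iota=1. \tag{1}$$

### B. The Reduced Process and Queue-Blind Policies

The *reduced process* $\bar Y$ is the server with a task always waiting. It works with probability $\phi(y)$ in state $y$, where $\phi(s,\mathcal B)=1$. Write $\phi_s:=\phi(s,\mathcal A)$.

The *queue-blind* policy $\mathscr X(\phi)$ follows $\phi$ when $Q_k>0$ and rests otherwise. It *randomizes at level $s$* if $0<\phi_s<1$. It cannot be stabilizing if $\phi_1=0$, so we assume $\phi_1>0$. The chain under $\mathscr X(\phi)$ is then irreducible, and $\bar Y$ has a unique stationary PMF $\bar\pi$. With $\chi(y):=\phi(y)\mu(s)$, the *service rate* of $\phi$ is $\nu:=\sum_y\bar\pi(y)\chi(y)$.

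The program $\mathrm{LP}(\epsilon,\nu)$ of [1] minimizes the total mass on the work action over state–action PMFs $\ell$. These must satisfy the balance equations of $\bar Y$, have service rate $\nu$, and obey
$$\ell_{(1,\mathcal A),\text{work}}\ \ge\ \epsilon\,\big(\ell_{(1,\mathcal A),\text{work}}+\ell_{(1,\mathcal A),\text{rest}}\big).$$
A feasible $\ell$ defines $\phi$ as the conditional probability of work, with $\phi=1$ at states of zero mass. For $\epsilon>0$, $\ell$ is the stationary state–action PMF of $\bar Y$ under this $\phi$.

### C. The Infimum Utilization Rate

Let $p_{sj}$ be the probability that a task begun at level $s$ has its last slot at level $j$. The task spends on average $p_{sj}/\mu(j)$ slots at level $j$. Its mean duration $m(s)$, and the mean time $\tau(s)$ needed to perform it and rest back to level $s$, are therefore
$$m(s)=\sum_j \frac{p_{sj}}{\mu(j)},\qquad \tau(s)=\sum_j p_{sj}\frac{a_j}{\mu(j)}. \tag{2}$$

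The *threshold-$s$ policy* starts a task exactly when the level is at most $s$. In the reduced process it eventually starts every task at $s$, so its service and utilization rates are $1/\tau(s)$ and $m(s)/\tau(s)$.

By [2, Theorems 3.1 and 3.2], the supremum of the stabilizable arrival rates is $\nu^*=\max_s1/\tau(s)$. By [1, Corollary 1, Proposition 3 and §IV-A], $\mathscr U^*$ as a function of $\lambda<\nu^*$ is the lower boundary of the convex hull of these rate pairs and the origin. Equivalently,
$$\mathscr U^*=\min\{\lambda\,\alpha\cdot m\ :\ \alpha\text{ is a PMF on }\{1,\dots,n\},\ \ \lambda\,\alpha\cdot\tau\le1\}. \tag{3}$$

**Definition 1.** Let $0<\zeta\le1/2$. A system is *$\zeta$-regular* if $\zeta\le\lambda\le\nu^*-\zeta$ and all of $\mu(s)$, $u_s$ $(s<n)$ and $d_s$ $(s>1)$ lie in $[\zeta,1-\zeta]$.

Every system with $\lambda<\nu^*$ is $\zeta$-regular for all small $\zeta$. Regularity implies $m(s)\le\zeta^{-1}$ and $\tau(s)\le\zeta^{-2}$.

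*Convention.* The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on the policy.

### D. Potentials and a Backlog Bound

Let $y_0$ be reachable from every state of $\bar Y$, and let $T_0\ge0$ be its hitting time. If $\psi$ has zero mean under $\bar\pi$, its *potential* $v(y):=E_y\sum_{k<T_0}\psi(\bar Y_k)$ solves Poisson's equation
$$v(y)-E_y[v(\bar Y_1)]=\psi(y)\quad\text{for all }y. \tag{4}$$
Let $H$ be the potential of $\nu-\chi$. Under $\mathscr X(\phi)$, the process $Q_k+H(Y_k)$ then has drift $\lambda-\nu$ whenever $Q_k>0$.

**Lemma 1.** If $\nu>\lambda$ and $E_yT_0\le h$ for all $y$, then $\mathscr X(\phi)$ is stabilizing and its backlog is at most $(1+2h)/(2(\nu-\lambda))$.

*Proof.* We have $|H|\le h$, so $Q^2+2QH$ is bounded below. With primes denoting next values, its increment equals
$$2Q\,(Q'+H'-Q-H)+(Q'-Q)^2+2(Q'-Q)H'.$$
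Its drift is thus at most $-2(\nu-\lambda)Q+1+2h$ in every state, including those with $Q=0$. Foster's criterion gives positive recurrence, and averaging the drift over time gives the bound. ∎

## III. Main Results

**Theorem 1.** For every $K>1$ there are $\zeta,c>0$ with the following property. For all large $n$, there is a $\zeta$-regular system with $n$ levels and unimodal $\mu$ in which every stabilizing queue-blind policy $\theta$ satisfies
$$\mathscr U(\theta)\le K\,\mathscr U^*\quad\Longrightarrow\quad \mathscr Q(\theta)\ge e^{cn}.$$

The proof relies on Proposition 1, which is established in §IV.

*Proof.* Fix an integer $M>10K$ and set
$$b:=n-1,\qquad \eta:=\frac1{M(M+2)},\qquad \lambda=\lambda_0:=\frac1{2M+2}.$$
The server is specified in Table I.

**Table I.** The server of Theorem 1.

| Level $s$ | $\mu(s)$ | $u_s$ | $d_{s+1}$ | $a_s/\mu(s)$ |
|---|---|---|---|---|
| $1$ | $1/M$ | $\eta$ | $1/2$ | $M(1+2\eta)$ |
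| $2,\dots,n-2$ | $1/M$ | $1/2$ | $1/2$ | $2M$ |
| $b$ | $1/2$ | $\eta$ | $\eta/(M+1)$ | $2M+4$ |
| $n$ | $1/(2M)$ | $0$ | – | $2M$ |

Tasks at level $b$ need little work, but recovery makes that level slightly too slow. Level 1 is by far the cheapest place to make up the lost time.

*Step 1: $\mathscr U^*\le5\lambda$.* We have $1-p_{bb}\le\eta$ and $1-p_{11}\le M\eta$. Hence (2) gives
$$m(b)\le3,\qquad 2M+2<\tau(b)\le2M+4,\qquad m(1)\le M+1,\qquad \tau(1)\le M+2. \tag{5}$$
In particular $\nu^*\ge1/(M+2)$, and the system is $\zeta$-regular with $\zeta=\eta/(M+1)$. Let $\alpha$ put mass $2/(M+2)$ on level 1 and the rest on $b$. Then $\alpha\cdot\tau\le2M+2$ and $\alpha\cdot m\le5$, so (3) proves the claim.

Now let $\theta=\mathscr X(\phi)$ be stabilizing with $\mathscr U(\theta)\le K\mathscr U^*$. By Step 1, $\mathscr U(\theta)<M\lambda/2$.

*Step 2: $x_b>\lambda$.* Tasks are completed outside level $b$ at rate $\lambda-x_b/2$, and $\mu\le1/M$ there. Thus $M(\lambda-x_b/2)\le\mathscr U(\theta)<M\lambda/2$.

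*Step 3: $\phi_1\ge1/(M+1)$.* A task whose last slot is at level 1 was begun there. Therefore
$$\phi_1\,P\big(Y=(1,\mathcal A),Q>0\big)\ge x_1/M .$$
If $\phi_1<1/(M+1)$, it follows that $\iota\ge\frac{1-\phi_1}{\phi_1}\cdot\frac{x_1}M\ge x_1$. Then (1) yields
$$1\ \ge\ 2\sum_{s<b}x_s+(M+2)x_b+x_n\ =\ 2M\lambda+2x_b .$$
This says $x_b\le\lambda$, contradicting Step 2.

By Step 3, Proposition 1 applies. Together with Step 2 it gives
$$\lambda<P(S\ge b)\le C\big(1+\mathscr Q(\theta)\big)e^{-\gamma n},$$
which proves the theorem. ∎

The next result shows that Theorem 1 has the right order, and that both queue-blindness and the rise in $\mu$ are essential to it. It is proved in Appendix A.

**Theorem 2.** There is an absolute constant $C$ such that every $\zeta$-regular system has stabilizing policies with $\mathscr U\le\mathscr U^*+\zeta$ of the following kinds:

1. a policy that reads the queue length, with $\mathscr Q\le C\zeta^{-13}n$;
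2. a queue-blind policy, obtained from any optimal solution of $\mathrm{LP}(\epsilon,\nu)$ for suitable $\epsilon$ and $\nu$, with $\mathscr Q\le\zeta^{-Cn}$;
3. if $\mu$ is non-increasing, a queue-blind policy with $\mathscr Q\le C\zeta^{-11}n^2$.

**Remark 1 (Solution of Problem 1).** Any positive utilization gap is reached by decreasing $\zeta$. Theorem 1 and part 2 determine the worst-case backlog of queue-blind policies as $e^{\Theta(n)}$. The linear order in part 1 is also optimal, by the example at the end of Appendix B.

We next consider the dynamics of [1, Example 1]. Put $\xi_s:=(s-1)/(n-1)$ and
$$u_s=\tfrac15(1-\xi_s),\qquad d_s=\tfrac15\xi_s,\qquad \mu(s)=g(\xi_s), \tag{6}$$
where $g:[0,1]\to(0,1)$ is continuous. Let $g^\circ$ be the maximum of $g$ and $\xi^\circ$ its smallest maximizer.

**Theorem 3.** Suppose that $g(0)<\lambda<\xi^\circ g^\circ$. There are $\delta,c>0$, depending only on $g$ and $\lambda$, such that the following holds for the server (6) and all large $n$. If a stabilizing queue-blind policy $\theta$ randomizes at no more than $r$ levels and $\mathscr U(\theta)\le\mathscr U^*+\delta$, then
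$$\mathscr Q(\theta)\ge c\,e^{cn/(r+1)} .$$

The proof is in Appendix B. The theorem covers, for instance, the inverted-U curve $g(\xi)=0.05+3\xi(1-\xi)$ at every $\lambda\in(0.05,0.4)$.

**Remark 2 (Vertices of the LP).** A vertex of $\mathrm{LP}(\epsilon,\nu)$ randomizes at no more than two levels, by the usual count [10, Chapter 4]. Suppose that a feasible point charges $j$ states and uses both actions at three of them. It then has at least $j+3$ positive coordinates. A small perturbation of these coordinates stays feasible if it satisfies $j+2$ homogeneous equations: $j-1$ for balance, and one each for total mass, service rate and the $\epsilon$ constraint. So the point is not a vertex.

Theorem 3 therefore applies with $r=2$ to every basic solution, whatever $\epsilon>0$ and $\nu$ are.

## IV. Emptying Times and a Trap

The first lemma holds for every server. It says that a queue-blind scheduler cannot keep the queue short and nonempty for long.

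**Lemma 2.** Under a stabilizing queue-blind policy with backlog $\mathscr Q$, for every integer $t\ge1$,
$$P(Q_k>0\text{ for }0\le k\le t)\le\Big(\mathscr Q+\frac{2}{\sqrt{\lambda(1-\lambda)}}\Big)\,t^{-1/4}.$$

*Proof.* Run the reduced process from $Y_0$, using the same random numbers as the actual server for decisions, level changes and completions. Let $D$ be its number of completions in slots $0,\dots,t-1$, and let $A$ be the number of arrivals in those slots. Then $A$ is binomial and independent of $(Q_0,D)$.

On the event in question the two servers agree, so $Q_t=Q_0+A-D\ge1$. Let $j=\lceil t^{1/4}\rceil$. Markov's inequality gives $P(Q_t>j)\le\mathscr Q/j$. Every value of $A$ has probability at most $(t\lambda(1-\lambda))^{-1/2}$, so
$$P(1\le Q_0+A-D\le j)\le j\,(t\lambda(1-\lambda))^{-1/2}.$$
Adding the two bounds proves the lemma. ∎

For the rest of this section, the server is that of Table I, $\lambda\in[\lambda_0/2,\lambda_0]$, and $\mathscr X(\phi)$ is stabilizing with $\phi_1\ge1/(M+1)$. Constants depend only on $M$, and $n$ is large.

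**Lemma 3.** There are $\beta,c_0>0$ such that, with $T:=\lceil e^{\beta n}\rceil$ and from any initial state with an empty queue,
$$P(S_k<b\text{ for }2\le k\le T+2)\ge c_0 .$$

*Proof.* Define
$$V:=2S+(2M+1)Q-M\,\mathbf 1\{Y=(1,\mathcal B)\}.$$
Arrivals contribute at most $1-\lambda_0$ to the drift of $V$. In a working slot below level $b$, completions change $(2M+1)Q$ by $-2-1/M$ on average. The drift at levels below $b$ is therefore bounded as follows.

- When resting at a level $s\ge2$, it is at most $-1+(1-\lambda_0)=-\lambda_0$.
- When working at a level $s\ge2$, it is at most $1+(1-\lambda_0)-2-1/M<-\lambda_0$.
- The state $(1,\mathcal B)$ is left with probability at most $1/M+\eta$. The drift there is at most
$$2\eta+(1-\lambda_0)-2-1/M+M(1/M+\eta)=-\lambda_0 .$$
- At $(1,\mathcal A)$ with $Q>0$, work leads to the same next-state distribution as at $(1,\mathcal B)$, from a value of $V$ that is larger by $M$. The drift is at most $\phi_1(-\lambda_0-M)+(1-\phi_1)(1-\lambda_0)\le-\lambda_0$.

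The only state below level $b$ not covered is $(1,\mathcal A,0)$, where $V=2$.

The increments of $V$ are bounded by $J:=3M+3$ in absolute value. Take $\beta:=\lambda_0/J^2$ and use $e^z\le1+z+z^2$ for $|z|\le1$. The drift of $e^{\beta V}$ is then nonpositive in the four cases above, and at most $C$ at $(1,\mathcal A,0)$.

Start with an empty queue below level $b$, so that $V_0\le2b-2$. At level $b$ we have $V\ge2b$. By optional stopping, level $b$ is reached within $T$ slots with probability at most
$$e^{-2\beta}+CTe^{-2\beta b},$$
which is at most $e^{-\beta}$ for large $n$.

From an arbitrary state with an empty queue, the system is empty and below level $b$ two slots later with probability at least $(1-\lambda_0)^2d_nd_b$. The Markov property completes the proof. ∎

**Proposition 1.** Under the assumptions of this section, there are $C,\gamma>0$ such that
$$P(S\ge b)\le C(1+\mathscr Q)\,e^{-\gamma n}.$$

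*Proof.* Call a time $j$ an *exit* if $S_j\ge b$ and $S_k<b$ for $j<k\le j+T$. Exits are more than $T$ slots apart. By stationarity, a given time is an exit with probability at most $1/T$.

Let $\sigma\ge0$ be the first time at which the queue is empty, and suppose that $S_0\ge b$ and $\sigma\le t$. By Lemma 3, with conditional probability at least $c_0$ the level stays below $b$ throughout $[\sigma+2,\sigma+T+2]$. In that case, the last $j\le\sigma+1$ with $S_j\ge b$ is an exit in $[0,t+1]$. Hence
$$c_0\big(P(S_0\ge b)-P(\sigma>t)\big)\le\frac{t+2}{T}.$$
Take $t=\lceil\sqrt T\rceil$ and apply Lemma 2. The claim follows with $\gamma=\beta/8$. ∎

## V. Distributional Convergence: The Optimal Rate

The quantity bounded in [1, Theorem 3] is
$$\mathscr D(\phi):=\sum_y\big|\bar\pi(y)-P(Y=y,\ Q>0)\big|,$$
where $P$ refers to $\mathscr X(\phi)$. A small $\phi_1$ can make the reduced process mix slowly. We avoid this difficulty by counting completed tasks in place of slots.

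**Theorem 4.** In a $\zeta$-regular system, every $\phi$ with $\phi_1>0$ and service rate $\nu>\lambda$ satisfies
$$\nu-\lambda\ \le\ \mathscr D(\phi)\ \le\ \Gamma\,(\nu-\lambda),\qquad \Gamma:=11\,n\,\zeta^{-6n-1}.$$
Moreover, for some $\zeta,c>0$ and all large $n$, there are a $\zeta$-regular system and a threshold policy with $0<\nu-\lambda\le e^{-cn}$ and $\mathscr D(\phi)\ge1/2$.

*Proof.* Write $\Delta:=\nu-\lambda$. The lower bound holds because $0\le\chi\le1$ and
$$\Delta=\sum_y\chi(y)\big(\bar\pi(y)-P(Y=y,Q>0)\big).$$

For the upper bound, note that a task begun or in progress at level $s$ leaves the server available at any prescribed level $j\ge s$ with probability at least $\zeta^{2n}$. Indeed, the level may rise in $j-s$ consecutive slots without a completion, and the task may then be completed without a rise.

*Step 1: $P(Q=0)\le\zeta^{-4n}\Delta$.* Take $y_0=(n,\mathcal A)$, and let $s^*$ maximize $H(s,\mathcal A)$. From $(s^*,\mathcal A,q)$ with $q\ge1$, the process $Q+H$ falls by at least one by the time the queue empties. Until then it has bounded increments and drift $-\Delta$, and the emptying time has finite mean. By optional stopping, that mean is at least $1/\Delta$.

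From any state with an empty queue, consider the event that the level falls to 1 before any arrival, the next task leaves the server at level $s^*$, and there is an arrival in that task's last slot. Since $\zeta\le\lambda\le1-\zeta$, this event has probability at least $\zeta^{2(n-1)}\zeta^{2n}\zeta$. How long the server waits at level 1 is irrelevant.

Thus each empty spell is followed by a nonempty spell of mean length at least $\zeta^{4n-1}/\Delta$. Empty spells occur at rate $\lambda P(Q=0)$, so $\lambda P(Q=0)\,\zeta^{4n-1}/\Delta\le1$, as required.

*Step 2: states other than $(1,\mathcal A)$.* Fix $y_1\ne(1,\mathcal A)$, and let $v$ be the potential of the zero-mean function
$$\psi(y):=\mathbf 1\{y=y_1\}-\frac{\bar\pi(y_1)}{\nu}\chi(y).$$
The reduced process enters $(n,\mathcal A)$ only at a completion, and needs at most $\zeta^{-2n}$ completions on average to do so. A visit to $y_1$ is followed by another before the next completion with probability at most $1-\zeta$. Hence each term of $\psi$ contributes at most $\zeta^{-2n-1}$ to $v$ in absolute value. The two contributions have opposite signs, so $|v|\le\zeta^{-2n-1}$.

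Under $\mathscr X(\phi)$, the mean increment of $v(Y_k)$ is zero. By (4), its drift on $\{Q>0\}$ is $-\psi$. Since $E[\chi(Y);Q>0]=\lambda$, we obtain
$$\Big|P(Y=y_1,Q>0)-\frac\lambda\nu\,\bar\pi(y_1)\Big|\le2\zeta^{-2n-1}P(Q=0).$$
The terms of $\mathscr D(\phi)$ with $y\neq(1,\mathcal A)$ therefore sum to at most $(4n\zeta^{-6n-1}+\zeta^{-1})\Delta$.

*Step 3: the state $(1,\mathcal A)$.* Without absolute values, the terms of $\mathscr D(\phi)$ sum to $P(Q=0)$. The remaining term is thus at most $P(Q=0)$ plus the sum just bounded. This gives $\mathscr D(\phi)\le\Gamma\Delta$.

*Sharpness in $n$.* Take the server of Table I, with $M$ fixed, and the threshold-$b$ policy. By (5), $\nu=1/\tau(b)$ lies in $[1/(2M+4),\lambda_0)$. Let $\lambda:=\nu-e^{-\gamma n/2}$, which lies in $[\lambda_0/2,\lambda_0]$ for large $n$.

The reduced process never rests below level $b$, so it reaches $(b,\mathcal A)$ from every state in mean time $O(n)$. Lemma 1 gives $\mathscr Q=O(ne^{\gamma n/2})$, and Proposition 1 then gives $P(S\ge b)\to0$. Since $\bar\pi$ is concentrated on levels $b$ and $n$, we have $\mathscr D(\phi)\ge1/2$ for large $n$. ∎

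## VI. Conclusions

Queue-blind policies approach the least utilization rate, but on regular systems their worst-case backlog is exponential in the number of activity levels. No change to the design LP can remove this growth while keeping the policy class. Reading the queue length makes the backlog linear. For a non-increasing service rate function, a suitably randomized queue-blind policy makes it at most quadratic.

The exponential lower bounds concern stationary policies, as in [1], and do not cover schedulers with additional memory. We have not optimized the constants in the exponents or the powers of $\zeta$.

## Appendix

### A. Proof of Theorem 2

Form a PMF $\alpha$ by placing mass $\zeta^2/4$ on a minimizer of $\tau$, spreading mass $\zeta^5/8$ uniformly over all levels, and distributing the remainder according to a minimizer in (3). Since $m\le\zeta^{-1}$, $\tau\le\zeta^{-2}$ and $\lambda/\nu^*\le1-\zeta$,
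$$\lambda\,\alpha\cdot m\le\mathscr U^*+\frac\zeta2,\qquad \lambda\,\alpha\cdot\tau\le1-\frac{\zeta^3}8,\qquad \alpha_s\ge\frac{\zeta^5}{8n}\ \text{ for all }s. \tag{7}$$

**Part 1.** We first build a scheduler with memory, and then remove the memory.

Let $N:=\lceil16n\zeta^{-6}\rceil$. The server waits at $(1,\mathcal A)$ until $Q\ge N$ and then performs a *frame*. It draws $N$ independent targets from $\alpha$ and sorts them as $s_1\le\dots\le s_N$. For each $i$ in turn, it rests while its level exceeds $s_i$ and then performs one task. Finally, it rests down to level 1.

The starting levels within a frame are non-decreasing. A task begun below its target raises the level in its first slot with probability at least $\zeta$, and then all later tasks of the frame begin strictly higher. So on average at most $n/\zeta$ tasks begin off target.

Every upward step in a frame is undone within the frame. The mean frame length $EL$ is therefore the expected sum of $\tau$ over the starting levels, and (7) gives
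$$\lambda\,EL\le\lambda N\,\alpha\cdot\tau+n\zeta^{-3}\le N(1-\zeta^3/16).$$
Similarly, the mean work in a frame is at most $N\alpha\cdot m+n\zeta^{-2}$. At any point of a frame, its mean remaining length is at most $N\zeta^{-2}+n/\zeta\le2N\zeta^{-2}$. Summing this over the slots of the frame gives $EL^2\le8N^2\zeta^{-4}$.

Let $Z_i$ be the queue length when frame $i$ starts, and let $A_i\le L_i$ count the arrivals during that frame. The pairs $(L_i,A_i)$ are i.i.d., with $EA=\lambda EL$, and
$$Z_{i+1}-N=\big((Z_i-N)+A_i-N\big)^+ .$$
This is a Lindley recursion with negative drift, so the system has a stationary regime. Kingman's bound [12] states that
$$E[Z-N]\le\frac{\operatorname{Var}A}{2(N-EA)},$$
and the right side is at most $64N\zeta^{-7}$.

Frames start at rate $\lambda/N$, so the utilization rate is at most $\lambda\alpha\cdot m+n\zeta^{-2}/N\le\mathscr U^*+\zeta$. Between frames $Q<N$. During frame $i$ we have $Q\le Z_i+L_i$, where $L_i$ is independent of $Z_i$. Hence
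$$EQ\le N+\frac\lambda N\big(EZ\,EL+EL^2\big)\le Cn\zeta^{-13}.$$

To remove the memory, let $\pi$ be the stationary PMF of $(Y,Q)$ under this scheduler. Where $\pi>0$, let $\theta$ be the conditional probability of work given $(Y,Q)$. Elsewhere choose any admissible action. Then $\pi$ is invariant under $\theta$.

The first task of a frame can reach any level and collect any number of arrivals, so $\pi$ charges every state with $q\ge N$. All but finitely many states are thus positive recurrent under $\theta$, which makes $\theta$ stabilizing. By uniqueness of the stationary PMF, $\theta$ has the utilization rate and backlog just computed.

**A feasible point for parts 2 and 3.** Let $\nu=\lambda+\Delta$ with $0<\Delta\le\zeta^4/8$, and let $\epsilon:=\zeta^6/(8n)$. Denote by $\ell^{(s)}$ the stationary state–action PMF of the threshold-$s$ policy in the reduced process, and by $\ell^{(0)}$ the unit mass on resting at $(1,\mathcal A)$. By (7), $\nu\,\alpha\cdot\tau\le1$. Hence
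$$\ell:=\sum_s\nu\alpha_s\tau(s)\,\ell^{(s)}+(1-\nu\,\alpha\cdot\tau)\,\ell^{(0)} \tag{8}$$
is a PMF that satisfies the balance equations. It starts tasks at level $s$ at rate $\nu\alpha_s\ge\epsilon$. It is therefore feasible for $\mathrm{LP}(\epsilon,\nu)$, with objective value $\nu\,\alpha\cdot m\le\mathscr U^*+3\zeta/4$.

**Part 2.** Take $\Delta:=\zeta/(4\Gamma)$, and let $\phi$ come from any optimal solution of $\mathrm{LP}(\epsilon,\nu)$. Theorem 4 gives
$$\mathscr U(\mathscr X(\phi))\le\mathscr U^*+3\zeta/4+\mathscr D(\phi)\le\mathscr U^*+\zeta .$$
Between completions, the reduced process spends on average at most $1/\epsilon$ slots at $(1,\mathcal A)$ and at most $1/\zeta$ at each other state. It thus reaches $(n,\mathcal A)$ in mean time at most $\zeta^{-2n}(2n/\zeta+1/\epsilon)$. Lemma 1 gives $\mathscr Q\le\zeta^{-Cn}$.

**Part 3.** Take $\Delta:=\zeta^4/8$, and let $\phi$ come from (8) itself.

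In the reduced process, the transition $(s,\mathcal A)\to(s-1,\mathcal A)$ occurs as often as a rise from $s-1$ to $s$, hence at rate at least $\zeta\epsilon$. The mean time between its occurrences is at most $1/(\zeta\epsilon)$. Each such interval contains a full first passage from $(s,\mathcal A)$ to $(s-1,\mathcal A)$, so the same bound holds for the mean passage time. Thus $(1,\mathcal A)$ is reached from any state in mean time at most $1/\zeta+n/(\zeta\epsilon)$. Lemma 1 gives $\mathscr Q\le C\zeta^{-11}n^2$.

It remains to bound the utilization rate. Let $\Pi$ be the transition matrix of the successive starting levels in the reduced process. It has invariant PMF $\alpha$. It also maps non-decreasing functions to non-decreasing functions, because both stages of a transition are stochastically monotone:

- A task begun at $s$ either passes through $(s+1,\mathcal B)$, after which it behaves as one begun at $s+1$, or leaves the server at a level no higher than $s+1$.
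- A server available at $j+1$ either starts its next task there or passes through $(j,\mathcal A)$.

Under $\mathscr X(\phi)$, an empty spell can only lower the level between these stages. The actual starting levels $\sigma_i$ therefore satisfy $Ef(\sigma_{i+1})\le E(\Pi f)(\sigma_i)$ for every non-decreasing $f$.

If $\mu$ is non-increasing, then $m$ is non-decreasing, because $m(s)$ is an average of $1/\mu(s)$ and $m(s+1)\ge1/\mu(s)$. Starting with $\sigma_1=1$, we obtain
$$Em(\sigma_i)\le(\Pi^{i-1}m)(1)\le\alpha\cdot\Pi^{i-1}m=\alpha\cdot m .$$
Tasks start at rate $\lambda$, so $\mathscr U\le\lambda\,\alpha\cdot m\le\mathscr U^*+\zeta$. ∎

### B. Proof of Theorem 3 and a Linear Lower Bound

Write $X_k:=\xi_{S_k}$. Choose $y\in(\lambda/g^\circ,\xi^\circ)$ and put $g_y:=\max_{[0,y]}g<g^\circ$. Choose $\kappa>0$ and $z\in(0,y)$ such that $g\ge\kappa$ everywhere and $g\le\lambda-\kappa$ on $[0,3z]$.

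*Step 1: nearly optimal policies spend time at low levels.* Take levels $s_n$ with $\xi_{s_n}\to\xi^\circ$. Task durations are dominated by a geometric variable of mean $1/\kappa$. So (2) and continuity give $m(s_n)\to1/g^\circ$ and $\tau(s_n)\to1/(\xi^\circ g^\circ)<1/\lambda$. Hence $\lambda<\nu^*$ for large $n$, and (3) gives $\limsup_n\mathscr U^*\le\lambda/g^\circ$.

Consider a stabilizing policy with utilization rate $U$. The mean increment of the level is zero, which by (6) means $EX=U$. Thus $P(X>y)\le U/y$.

Let $\omega:=P(X\le y,\text{work})$. The second identity in (1) gives $\lambda\le g^\circ U-(g^\circ-g_y)\omega$, and the first gives $P(z<X\le y)\le(1+1/z)\,\omega$. Therefore
$$P(X\le z)\ \ge\ 1-\frac Uy-\Big(1+\frac1z\Big)\frac{g^\circ U-\lambda}{g^\circ-g_y}.$$
The right side does not depend on $n$, decreases in $U$, and is positive at $U=\lambda/g^\circ$. So there are $\delta,p>0$ such that, for large $n$, $U\le\mathscr U^*+\delta$ implies $P(X\le z)\ge p$.

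*Step 2: the queue grows at low levels.* While $X_k\le3z$, the completion indicators are dominated by i.i.d. Bernoulli variables of mean $\lambda-\kappa$, independent of the arrivals. For every policy, Hoeffding's inequality gives
$$P\big(X_k\le3z\text{ for }0\le k<t,\ \ Q_t\le\kappa t/2\big)\le e^{-\kappa^2t/4}. \tag{9}$$

*Step 3: passages are rare.* Let $I:=\{s:z<\xi_s\le2z\}$. Let $f$ be the rate of passages from $\{X>2z\}$ to $\{X\le z\}$, which equals the rate of passages in the opposite direction.

Suppose first that $\phi_s=1$ for some $s\in I$. Then every downward passage visits $(s,\mathcal A,0)$. In the $t=\lfloor z(n-1)\rfloor$ slots before any visit to that state we have $X\le3z$. So (9) gives $f\le e^{-cn}$.

Otherwise, $I$ contains $j\ge|I|/(r+1)-1$ consecutive levels at which $\phi_s=0$. No task begins at these levels. Every upward passage therefore requires a single task that crosses all of them, and so lasts more than $j$ slots. This gives $f\le(1-\kappa)^j$.

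In both cases $f\le\bar f:=Ce^{-cn/(r+1)}$.

*Step 4: conclusion.* If $X_t\le z$, then either a downward passage ends at one of the times $1,\dots,t$, or $X_k\le2z$ for $0\le k\le t$. By Step 1 and (9),
$$\mathscr Q\ge\frac{\kappa t}2\big(p-t\bar f-e^{-\kappa^2t/4}\big).$$
Taking $t=\lfloor p/(2\bar f)\rfloor$ gives $\mathscr Q\ge ce^{cn/(r+1)}-C$. Since $\mathscr Q\ge P(Q>0)\ge\lambda$, the additive constant can be absorbed by decreasing $c$. ∎

**A linear lower bound for all policies.** Let $\lambda=1/4$, $\mu(n)=3/4$, and $\mu(s)=1/8$ for $s<n$. Let all nonzero $u_s$ and $d_s$ equal $1/2$. This system is $\frac18$-regular, and $\mathscr U^*=1/3$ by (3).

By (1), $\iota\ge1-2\mathscr U$. So any stabilizing policy with $\mathscr U\le2/5$ has $P(S=1)\ge1/5$. The $t=n-2$ slots preceding a visit to level 1 are all spent below level $n$. The argument for (9), with $\kappa=1/8$, then gives
$$\mathscr Q\ge\frac t{16}\Big(\frac15-e^{-t/256}\Big)=\Omega(n).$$

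## References

[1] M. Lin, N. C. Martins and R. J. La, "Queueing subject to action-dependent server performance: Utilization rate reduction," arXiv:2002.08514, 2020.

[2] M. Lin, R. J. La and N. C. Martins, "Stabilizing a queue subject to activity-dependent server performance," arXiv:1903.00135, 2019.

[3] K. Savla and E. Frazzoli, "Maximally stabilizing task release control policy for a dynamical queue," arXiv:0909.3651, 2009.

[4] V. Jog, R. J. La, M. Lin and N. C. Martins, "Channels, remote estimation and queueing systems with a utilization-dependent component: A unifying survey of recent results," arXiv:1905.04362, 2019.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[6] Vineeth B. S. and U. Mukherji, "On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue," arXiv:1311.0486, 2013.

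[7] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[8] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[9] M. Yadin and P. Naor, "Queueing systems with a removable service station," *Oper. Res. Quart.*, vol. 14, 1963.

[10] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[11] P. J. Schweitzer, "Perturbation theory and finite Markov chains," *J. Appl. Probab.*, vol. 5, 1968.

[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
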